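\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{A Short Convergence Proof for Aida that Corrects Its Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convex convergence theorem that Zhang, Niwa and Kleijn state for the Aida optimizer. Firstly, we show that the theorem is false, so it cannot be proved at its stated strength. Its first term is claimed to be $O(1/T)$, but the bound fails for all large $T$ on $f(\theta)=\theta^6/6$. Secondly, we prove a corrected theorem under weaker assumptions. The first term becomes $O(1/\sqrt{T})$, the second term does not increase, and the third term disappears. Neither the exponent $1/2$ nor the numerical constant of the new first term can be improved. Thirdly, we simplify the proof. It applies concavity once and then sums by parts. It needs no bound on the accumulated squared momenta, for which earlier analyses use a separate lemma.
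\end{abstract}

\section{Introduction}

Adaptive optimizers such as Adam \cite{Adam} and AdaBelief \cite{AdaBelief} minimise a function $f:\mathbb{R}^d\to\mathbb{R}$ by moving along an exponential moving average (EMA) of its gradients, with one stepsize per coordinate. Zhang, Niwa and Kleijn \cite{Aida} designed Aida to narrow the range of these stepsizes. With $\bs g_t=\nabla f(\bs\theta_{t-1})$ and $\bs m_0=\bs v_0=\bs 0$, its updates are
\begin{align}
[\textbf{Aida}]\quad\left\{\begin{array}{l}
\bs m_t=\beta_{1t}\bs m_{t-1}+(1-\beta_{1t})\bs g_t\\[1mm]
\bs v_t=\beta_2\bs v_{t-1}+(1-\beta_2)\bs e_t^2+\epsilon\\[1mm]
\bs\theta_t=\bs\theta_{t-1}-\dfrac{\eta}{\rho_t\sqrt t}\,\dfrac{\bs m_t}{\sqrt{\bs v_t}}
\end{array}\right.
\label{eq:aida}
\end{align}
where $0\le\beta_{1t}\le\beta_1<1$, $0\le\beta_2<1$ and $\eta,\epsilon>0$. The vector $\bs e_t=\bs m_t^{(K)}-\bs g_t^{(K)}$ is obtained by applying the map
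\[
(\bs a,\bs b)\mapsto\left(\frac{\langle\bs a,\bs b\rangle}{\|\bs b\|_2^2+\xi}\,\bs b,\ \frac{\langle\bs a,\bs b\rangle}{\|\bs a\|_2^2+\xi}\,\bs a\right),\qquad \xi>0,
\]
$K$ times to each layer (block of coordinates) of $(\bs m_t,\bs g_t)$. The map is symmetric, and by the Cauchy--Schwarz inequality it lengthens neither component. Hence
\begin{align}
\bs m_t=\bs g_t\ \Rightarrow\ \bs e_t=\bs 0,\qquad\quad \|\bs e_t\|_2\le\|\bs m_t\|_2+\|\bs g_t\|_2. \label{eq:e}
\end{align}

The scalar $\rho_t$ represents bias correction. Algorithm~1 of \cite{Aida} has $\rho_t=(1-\beta_1^t)/\sqrt{1-\beta_2^t}$, while the proof in \cite{Aida} takes $\rho_t=1$. All our results cover both choices. In either case,
\begin{align}
\rho_t\ge1-\beta_1\quad\text{and}\quad\rho_t\sqrt t\ \text{ is nondecreasing}. \label{eq:rho}
\end{align}
Indeed, $(1-\beta_2^t)/t$ is $1-\beta_2$ times the mean of $1,\beta_2,\ldots,\beta_2^{t-1}$, so it is nonincreasing.

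Theorem~1 of \cite{Aida} sets $\beta_{1t}=\beta_1\lambda^t$, where $0<\lambda<1$, and makes three assumptions:
\begin{itemize}
\item[(A1)] $f$ is convex and differentiable, and $\|\bs g_t\|_\infty\le G_\infty/2$ for $1\le t\le T$;
\item[(A2)] the iterates $\bs\theta_0,\ldots,\bs\theta_T$ and a minimiser $\bs\theta^*$ have $l_2$ norm at most $D$;
\item[(A3)] $0<c\le\bs v_1[i]\le\cdots\le\bs v_T[i]$ for every coordinate $i$.\footnote{As printed in \cite{Aida}, this assumption also requires $0<c\le\bs v_0[i]=0$, which no run satisfies. We start the chain at $\bs v_1$, since the statement is otherwise vacuous.}
\end{itemize}
Let $\bar{\bs\theta}_T=\frac1T\sum_{t=0}^{T-1}\bs\theta_t$ and $\Delta_T=f(\bar{\bs\theta}_T)-f(\bs\theta^*)$. The theorem asserts that\footnote{We refer throughout to the arXiv text of \cite{Aida} that contains (\ref{eq:claim}). We have not consulted the journal version (TMLR, 2023), whose statement may differ.}
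\begin{align}
\Delta_T\le
\underbrace{\frac{D^2}{\eta(1-\beta_1)T}\sum_{i=1}^d\sqrt{\bs v_1[i]}}_{B_1}
+\underbrace{\frac{(1+\beta_1)\eta\sqrt{1+\log T}}{2\sqrt c\,(1-\beta_1)^3T}\sum_{i=1}^d\big\|\bs g_{1:T}^2[i]\big\|_2}_{B_2}
+\underbrace{\frac{D^2\beta_1G_\infty d}{(1-\beta_1)(1-\lambda)^2\eta T}}_{B_3}.
\label{eq:claim}
\end{align}

The argument for (\ref{eq:claim}) descends, through \cite{AdaBelief}, from the analysis of AMSGrad by Reddi et al.\ \cite{Reddi}. Tran and Le \cite{Tran} found and repaired a gap in the telescoping step of that analysis. The simplest proof that we know for bounds of this type, and the closest to ours, is due to Alacaoglu et al.\ \cite{Alacaoglu}. They solve the momentum recursion for $\bs g_t$ and sum by parts, which permits any nonincreasing schedule $\beta_{1t}$. The same summation is used in the recent work \cite[Lemma~G.4]{Anon}. After division by $T$, the convex regret bounds of \cite{AdaBelief,Reddi,Tran,Alacaoglu} have a term of order $1/\sqrt T$ in place of $B_1$. Zhang's later bound for the related optimizer SET-Adam \cite{SET} also has such a term.

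We make three contributions. Firstly, we refute (\ref{eq:claim}) by one-dimensional examples. Secondly, we prove a corrected bound in which only $B_1$ has to be replaced, and we show that the replacement is sharp in its exponent and its numerical constant. Thirdly, we shorten the route of \cite{Alacaoglu} by treating the linear and quadratic terms in the momentum together, as one concave function.

\noindent\textbf{Notations}: Bold letters are vectors, and $\bs y[i]$ is the $i$th entry of $\bs y$. Squares, roots and quotients of vectors act elementwise. We write $\bs g_{1:T}^2[i]=(\bs g_1[i]^2,\ldots,\bs g_T[i]^2)$ and $B=B_1+B_2+B_3$. For $r>0$, the Huber function $H_r(x)$ equals $x^2/(2r)$ if $|x|\le r$ and $|x|-r/2$ otherwise. It is convex and differentiable, and it is a standard hard instance for gradient descent \cite{Drori}.

\section{Impact of the Decaying Stepsize on the First Term}
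\label{sec:counter}

With $\eta_t=\eta/\sqrt t$, the proof in \cite{Aida} reaches the sum
\[
\sum_{t=1}^{T-1}\left(\frac{\|\bs v_{t+1}^{1/4}(\bs\theta_t-\bs\theta^*)\|_2^2}{2\eta_{t+1}(1-\beta_{1(t+1)})}-\frac{\|\bs v_t^{1/4}(\bs\theta_t-\bs\theta^*)\|_2^2}{2\eta_t(1-\beta_{1t})}\right).
\]
It bounds this sum by zero after replacing $(\eta_t,\bs v_t)$ with $(\eta_{t+1},\bs v_{t+1})$ in the subtracted term. The replacement enlarges that term, so it does not give an upper bound. We now show that no other argument can give (\ref{eq:claim}).

Take $d=1$, $\beta_1=\beta_2=0$ and $\epsilon=1$. By (\ref{eq:e}), $v_t=\rho_t=1$ for all $t\ge1$. Thus (A3) holds with $c=1$, the term $B_3$ vanishes, and Aida becomes
\begin{align}
\theta_t=\theta_{t-1}-\eta f'(\theta_{t-1})/\sqrt t. \label{eq:gd}
\end{align}

\begin{example}\label{ex:one}
In (\ref{eq:gd}), let $T=\eta=\theta_0=1$ and $f(\theta)=2H_r(\theta+1)$ with $0<r<1$. Then $g_1=2$ and $\theta_1=\theta^*=-1$, so the assumptions hold with $D=1$ and $G_\infty=4$. However, $\Delta_1=4-r$ while $B=1+2+0=3$.
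\end{example}

The next result shows that larger constants or extra logarithms cannot repair the bound.

\begin{proposition}\label{prop:rate}
In (\ref{eq:gd}), let $f(\theta)=\theta^{q+2}/(q+2)$ for an even $q\ge4$, and let $\theta_0=1$ and $\eta=1/(2q)$. For every $T$, (A1)--(A3) hold with $D=c=1$ and $G_\infty=2$, and
\[
B\le\frac{4q\sqrt{1+\log T}}{T},\qquad \Delta_T\ge\frac{(9T)^{-1/2-1/q}}{q+2}.
\]
In particular, (\ref{eq:claim}) fails for all large $T$.
\end{proposition}

\begin{proof}
Since $\theta_t=\theta_{t-1}(1-\eta\theta_{t-1}^q/\sqrt t)$, the iterates decrease within $(0,1]$, and so do the gradients $g_t=\theta_{t-1}^{q+1}$. This verifies the assumptions. It also gives
\[
\eta\sqrt t\,g_t\le\sum_{s=1}^t\eta g_s/\sqrt s=1-\theta_t\le1 .
\]
Hence $\sum_tg_t^4\le2/\eta^4$ and $B_2\le\sqrt{1+\log T}/(\eta T)$. As $B_1=1/(\eta T)$, the bound on $B$ follows.

Bernoulli's inequality gives $\theta_t^q\ge\theta_{t-1}^q\big(1-\theta_{t-1}^q/(2\sqrt t)\big)$. Using $1/(1-u)\le1+2u$ on $[0,\frac12]$, we obtain $\theta_t^{-q}\le\theta_{t-1}^{-q}+1/\sqrt t$. Therefore $\theta_T^{-q}\le1+2\sqrt T\le\sqrt{9T}$. The bound on $\Delta_T$ follows from $\bar\theta_T\ge\theta_T$.
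\end{proof}

\begin{remark}
The failure does not depend on the choice $\beta_1=\beta_2=0$. Appendix~\ref{app:all} gives counterexamples for every parameter setup with $\beta_2>0$, including $(\beta_1,\beta_2)=(0.9,0.999)$.
\end{remark}

\section{A Corrected Bound via Concavity}

The previous section shows that $B_1$ must be replaced. In this section we explain the idea of the new proof, give the proof in full, and then discuss the strength of the result.

\subsection{Motivation}

Consider one coordinate of the error $\bs\theta_t-\bs\theta^*$. It evolves as $x_t=x_{t-1}-m_t/h_t$, where $1/h_t$ is the stepsize of that coordinate. Squaring gives the identity behind Zinkevich's analysis of online gradient descent \cite{Zinkevich}:
\begin{align}
m_tx_{t-1}-\frac{m_t^2}{2h_t}=\frac{h_t}{2}\big(x_{t-1}^2-x_t^2\big). \label{eq:square}
\end{align}
To bound the regret, one must exchange $m_t$ for $g_t$ in both terms on the left.

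Earlier proofs make the two exchanges separately. For the linear term, \cite{Reddi,AdaBelief,Aida} apply Young's inequality at every step, which creates the third term of their bounds. Alacaoglu et al.\ \cite{Alacaoglu} instead split the regret into three sums and estimate each one. Both routes leave $\sum_tm_t^2/h_t$ to be bounded by a further lemma.

We observe that the left side of (\ref{eq:square}) is concave in $m_t$, and that $m_t$ is a convex combination of $m_{t-1}$ and $g_t$. After the coefficient $1/2$ is increased to a suitable $\kappa$, the definition of concavity makes both exchanges at once.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Run Aida with any schedule $1>\beta_1\ge\beta_{11}\ge\cdots\ge\beta_{1T}\ge0$, for instance $\beta_{1t}=\beta_1\lambda^t$ or $\beta_{1t}=\beta_1$. If $f$ is convex and differentiable and (A2)--(A3) hold, then
\begin{align}
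\Delta_T\le\frac{2(1+\beta_1)D^2\rho_T}{\eta\sqrt T}\sum_{i=1}^d\sqrt{\bs v_T[i]}
+\underbrace{\frac{(1+\beta_1)\eta\sqrt{1+\log T}}{2\sqrt c\,(1-\beta_1)^2T}\sum_{i=1}^d\big\|\bs g_{1:T}^2[i]\big\|_2}_{(1-\beta_1)B_2}.
\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
Fix a coordinate $i$, and write $g_t,m_t,v_t,x_t$ for the $i$th entries of $\bs g_t,\bs m_t,\bs v_t,\bs\theta_t-\bs\theta^*$. Then $|x_t|\le2D$ and $x_t=x_{t-1}-m_t/h_t$, where $h_t=\rho_t\sqrt{tv_t}/\eta$ is nondecreasing by (\ref{eq:rho}) and (A3). Define
\[
w_t=\frac{\beta_{1t}}{1-\beta_{1t}},\qquad
\kappa=\frac{1+\beta_1}{2(1-\beta_1)},\qquad
\phi_t(u)=ux_{t-1}-\frac{\kappa u^2}{h_t},\qquad
p_t=m_tx_t-\frac{\kappa m_t^2}{h_t},
\]
and $p_0=0$. For $1\le t\le T$ we have
\begin{align}
\phi_t(g_t)&\stackrel{(a)}{\le}\phi_t(m_t)+w_t\big(\phi_t(m_t)-\phi_t(m_{t-1})\big)\nonumber\\
&\stackrel{(b)}{\le}\phi_t(m_t)+w_t\frac{m_t^2}{h_t}+w_t(p_t-p_{t-1})\nonumber\\
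&\stackrel{(c)}{\le}\frac{h_t}{2}\big(x_{t-1}^2-x_t^2\big)+w_t(p_t-p_{t-1}).
\label{eq:step}
\end{align}
Step $(a)$ rearranges the concavity inequality $\phi_t(m_t)\ge\beta_{1t}\phi_t(m_{t-1})+(1-\beta_{1t})\phi_t(g_t)$. Step $(b)$ uses $\phi_t(m_t)=p_t+m_t^2/h_t$ and $\phi_t(m_{t-1})\ge p_{t-1}$; the latter holds because $h_t$ is nondecreasing and $m_0=0$. Step $(c)$ uses $\kappa-w_t\ge\frac12$ and (\ref{eq:square}).

Next we sum (\ref{eq:step}) by parts, setting $h_0=w_{T+1}=0$. The weights $w_t$ are nonincreasing, and completing the square gives $p_t\le h_tx_t^2/(4\kappa)\le D^2h_T/\kappa$. Since $w_1/\kappa\le2\beta_1$,
\begin{align}
\sum_{t=1}^T\phi_t(g_t)\le\sum_{t=1}^T\frac{h_t-h_{t-1}}{2}\,x_{t-1}^2+\sum_{t=1}^T(w_t-w_{t+1})p_t
\le2D^2h_T+2\beta_1D^2h_T. \label{eq:sum}
\end{align}
Inserting the definition of $\phi_t$ and the bound $h_t\ge(1-\beta_1)\sqrt{ct}/\eta$ yields
\begin{align}
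\sum_{t=1}^Tg_tx_{t-1}\le2(1+\beta_1)D^2h_T+\frac{\kappa\eta}{(1-\beta_1)\sqrt c}\sum_{t=1}^T\frac{g_t^2}{\sqrt t}. \label{eq:coord}
\end{align}

Finally, the last sum is at most $\sqrt{1+\log T}\,\|\bs g_{1:T}^2[i]\|_2$ by the Cauchy--Schwarz inequality. Convexity of $f$ gives $T\Delta_T\le\sum_{t=1}^T\langle\bs g_t,\bs\theta_{t-1}-\bs\theta^*\rangle$, so summing (\ref{eq:coord}) over $i$ proves (\ref{eq:main}).
\end{proof}

\subsection{Strength of the bound}

Theorem~\ref{thm:main} needs neither the gradient bound in (A1) nor a decaying momentum. For $\rho_t=1$, it is termwise at least as strong as the bound stated for AdaBelief in \cite[Theorem~2.1]{AdaBelief}. In our notation, with diameter $2D$, that bound has $1/(1-\beta_1)$ in place of $1+\beta_1$ in the first term, has $B_2$ as its second term, and has an additional third term.

\begin{remark}[Sharpness]
In Example~\ref{ex:one}, the right side of (\ref{eq:main}) is $2+2=4$, and $\Delta_1\to4$ as $r\to0$. So the factor $2$ in the first term cannot be lowered, even if $B_2+B_3$ is kept in full. Likewise, since $q$ is arbitrary in Proposition~\ref{prop:rate}, the factor $T^{-1/2}$ cannot be replaced by $O(T^{-a})$ for any $a>1/2$.
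\end{remark}

\begin{remark}[Explicit rate, and a range in which (\ref{eq:claim}) is true]
Assume (A1) as well, and let $V^2=G_\infty^2+\epsilon/(1-\beta_2)$. Then $\|\bs m_t\|_\infty\le G_\infty/2$, so (\ref{eq:e}) gives $\|\bs e_t\|_2^2\le dG_\infty^2$ and hence $\sum_i\bs v_T[i]\le(1-\beta_2^T)dV^2$. Since $\rho_T^2(1-\beta_2^T)\le1$, the Cauchy--Schwarz inequality gives $\rho_T\sum_i\sqrt{\bs v_T[i]}\le dV$. Using $\sum_tg_t^2/\sqrt t\le G_\infty^2\sqrt T/2$ in (\ref{eq:coord}), we obtain
\[
\Delta_T\le\frac{(1+\beta_1)d}{\sqrt T}\left(\frac{2D^2V}{\eta}+\frac{\eta G_\infty^2}{4\sqrt c\,(1-\beta_1)^2}\right).
\]
The same estimate shows that the first term of (\ref{eq:main}) is at most $B_3$ whenever
\[
\sqrt T\le\frac{\beta_1G_\infty}{2(1-\beta_1^2)(1-\lambda)^2V}.
\]
For these $T$, Theorem~\ref{thm:main} implies (\ref{eq:claim}) exactly as printed.
\end{remark}

\begin{remark}[Constraints]
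Unlike Aida, the methods in \cite{Reddi,AdaBelief,Alacaoglu} project each iterate onto a feasible set. Our proof does not owe its brevity to this difference. Suppose each update is projected, in the norm $(\sum_ih_t\,\bs y[i]^2)^{1/2}$, onto a closed convex set containing $\bs\theta_0$ and $\bs\theta^*$. As in the proof, the index $i$ is suppressed in $h_t,m_t,x_t$. Nonexpansiveness of the projection and the Cauchy--Schwarz inequality give
\[
\sum_im_t(x_{t-1}-x_t)\le\sum_i\frac{m_t^2}{h_t},\qquad
\sum_ih_tx_t^2\le\sum_ih_t\Big(x_{t-1}-\frac{m_t}{h_t}\Big)^2 .
\]
These justify steps $(b)$ and $(c)$ once (\ref{eq:step}) is summed over $i$. The rest of the proof is unchanged.
\end{remark}

\section{Conclusions}

The bound (\ref{eq:claim}) stated for Aida does not hold in general, because its first term omits the cost of the decaying stepsize. Aida does converge at the rate $O(1/\sqrt T)$ under the same assumptions, with or without bias correction, and this exponent is optimal. The corrected bound follows from the single inequality (\ref{eq:step}) and holds for every nonincreasing momentum schedule. These findings concern only the theorem of \cite{Aida} and have no bearing on its experiments.

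\appendices
\section{Counterexamples for General Parameter Setups}
\label{app:all}

\begin{proposition}
Fix $K$, $\eta,\epsilon,\xi>0$, $0\le\beta_1<1$ and $0<\beta_2,\lambda<1$, and let $\beta_{1t}=\beta_1\lambda^t$. For every $T$ there is a one-dimensional problem that satisfies (A1)--(A3) and has
\[
\Delta_T\ge\frac{(1-\beta_1)^2\sqrt T}{17}\,B .
\]
Hence (\ref{eq:claim}) has a counterexample for every $T>289/(1-\beta_1)^4$.
\end{proposition}

\begin{proof}
Let $\alpha=\eta/\big((1-\beta_1)\sqrt\epsilon\big)$. For a small $\gamma>0$, put $r=2\alpha\gamma\sqrt T$ and
\[
f=\gamma H_r,\qquad\theta^*=0,\qquad\theta_0=D=2r,\qquad G_\infty=2\gamma,\qquad c=\epsilon .
\]
Since $|f'|\le\gamma$, (A1) holds and $|m_t|\le\gamma$. Since $v_t\ge\epsilon$ and $\rho_t\ge1-\beta_1$, the $t$th step has length at most $\alpha\gamma/\sqrt t$. The first $T$ steps therefore have total length at most $r$, so $\theta_t\ge r$ for $t\le T$. It follows that $g_t=\gamma$ and $m_t>0$, and so $\theta_t\in[r,2r]$. This proves (A2) and
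\[
\Delta_T\ge\gamma r/2=\alpha\gamma^2\sqrt T .
\]

Now let $\gamma\to0$ with $T$ fixed. By (\ref{eq:e}) we have $|e_t|\le2\gamma$, so $v_t\to\epsilon(1-\beta_2^t)/(1-\beta_2)$. This limit is strictly increasing in $t$, so (A3) holds for all small $\gamma$. Direct substitution gives
\[
\frac{B_1}{\alpha\gamma^2}=\frac{16\sqrt{v_1/\epsilon}}{(1-\beta_1)^2}\to\frac{16}{(1-\beta_1)^2},\qquad
\frac{B_2}{\alpha\gamma^2}=\frac{1+\beta_1}{2(1-\beta_1)^2}\sqrt{\frac{1+\log T}{T}}<\frac{1}{(1-\beta_1)^2},\qquad
\frac{B_3}{\alpha\gamma^2}=O(\gamma).
\]
Thus $B\le17\alpha\gamma^2/(1-\beta_1)^2$ for all small $\gamma$, which proves the claim.
\end{proof}

\end{document}
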